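# Characterizing Strong Disjunction in Possibilistic Answer Set Programming using Strict Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the semantics of Bauters, Schockaert, De Cock and Vermeir, a finite possibilistic answer set program can have a continuum of answer sets. We determine which sets of certainty degrees arise from its consistent answer sets when auxiliary atoms are hidden. Fix a finite set of weights that contains $0$, $\frac12$ and $1$ and is closed under $t\mapsto 1-t$. We show that programs with at most $d$ rules using strong disjunction represent exactly the finite unions of sets defined by inequalities between degrees, their complements and these weights, with at most $d$ strict inequalities per set. Hence the number of such rules gives a strict expressiveness hierarchy, and weak disjunction cannot replace them in a program of any size.

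We also determine how many certainty degrees are needed. If an unweighted program with $n$ atoms and $d$ disjunctive rules, without classical negation or weak disjunction, has a consistent answer set, then it has one on a scale $\{0,\frac1k,\dots,1\}$ with $k\le\max(2,\min(n,2d))$. This bound is optimal for all $n\ge4$ and $d\ge2$. Up to homeomorphism, the spaces of answer sets of such programs are exactly the semialgebraic sets.

## 1 Introduction

Possibilistic answer set programming (PASP) attaches certainty degrees to the rules and conclusions of a logic program. Bauters et al. (2015) read each rule as a constraint on possibility distributions, and give '$not\ a$' the degree $1-N(a)$, where $N(a)$ is the certainty of $a$. Their semantics has two disjunctions. The *weak* disjunction $a\lor b$ has degree $N(a\lor b)$. The *strong* disjunction $a;b$ has degree $\max(N(a),N(b))$ and generalizes the disjunction of classical answer set programming (ASP).

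They observe that the rules $a\leftarrow not\ b$ and $b\leftarrow not\ a$ have a whole line segment of answer sets. They also note that reasoning with normal programs only requires the weights of the program, their complements, and $0,\frac12,1$. The answer sets of a program thus form a geometric object. Which objects occur, and what does each kind of disjunction contribute?

As an illustration, suppose that a lawn looks wet, with certainty $\mu$, and that a neighbour reports rain, with certainty $\nu$:

$$\boldsymbol\mu:\ wet\leftarrow\qquad\quad \boldsymbol\nu:\ rain\leftarrow\qquad\quad \mathbf 1:\ sprinkler;\,rain\leftarrow wet.$$

There is an answer set in which $sprinkler$ has positive certainty exactly when $\nu<\mu$. If $\nu\ge\mu$, the report already accounts for the wet lawn, and minimality removes the sprinkler. So the disjunctive rule detects a *strict* inequality between two degrees.

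Two such rules can exclude every answer set whose degrees are $0$, $\frac12$ or $1$. In the following program all weights are $1$:

$$
\begin{aligned}
p_1&\leftarrow not\ p_3 &\qquad p_3&\leftarrow not\ p_1 &\qquad p_3;p_4&\leftarrow\\
p_1;p_2&\leftarrow not\ p_2 & p_3&\leftarrow not\ p_2 & &\leftarrow not\ p_4 .
\end{aligned}\tag{1}
$$

Its consistent answer sets give $p_1,\dots,p_4$ the degrees $c,\frac12,1-c,1$ with $0<c<\frac12$. They form a segment without its endpoints.

Our first contribution is to show that strict inequalities account for the whole expressive power of strong disjunction, at the rate of one inequality per rule. We consider consistent answer sets, allow hidden auxiliary atoms, and take weights and constants from a fixed finite set as in the abstract. A set is then represented with $d$ strongly disjunctive rules iff it is a finite union of solution sets of systems of order inequalities, each with at most $d$ strict ones (Proposition 1). The upper bound holds for heads of any length, even in the presence of weak disjunction and classical negation. In classical ASP no such hierarchy exists, since normal programs with auxiliary atoms already represent every family of interpretations over finitely many atoms.

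Our second contribution is an exact count of the degrees that a program may have to introduce. If a program with $d\ge1$ strongly disjunctive rules has a consistent answer set, then it has one with at most $2d-2$ degrees outside the fixed set, and this is optimal (Proposition 4). For unweighted programs over atoms we obtain the scale bound in the abstract (Proposition 5).

For programs over atoms we prove three further results. Comparisons of certainty degrees in rule bodies can be compiled into strong disjunction with linear overhead (Proposition 2). Programs of polynomial size represent exactly the order-definable families whose order types form a language in $\Sigma_2^P/\mathrm{poly}$ (Proposition 3). Finally, the spaces of answer sets are, up to homeomorphism, exactly the semialgebraic sets (Proposition 6).

Section 2 fixes notation. Section 3 contains the characterization, and Section 4 treats comparisons and program size. Section 5 deals with scales and topology. We compare with earlier work in Section 6 and conclude in Section 7. The longer proofs are in the appendix.

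## 2 Background

We recall the semantics of PASP, specialize it to programs over atoms, and introduce the systems of inequalities that we use. Throughout, $\min\emptyset=1$ and $\max\emptyset=0$, and functions are ordered pointwise.

### 2.1 Possibilistic Answer Set Programming

A *clause* is a disjunction of literals, and $\bot$ is the empty clause. A *rule* $r$ has the form

$$\boldsymbol\lambda:\ e_0;\dots;e_k\leftarrow e_{k+1},\dots,e_m,\ not\ e_{m+1},\dots,not\ e_l,$$

where $\lambda\in(0,1]$, the $e_i$ are clauses, and $e_0,\dots,e_k$ are distinct. The rule is *strong* if $k\ge1$, and a *constraint* if its head is $\bot$. We omit the weight $1$ and the head $\bot$. A *program* $P$ is a finite set of rules over a finite set $At(P)$ of atoms. It is *unweighted* if all its weights are $1$.

A *possibility distribution* is a map $\pi:2^{At(P)}\to[0,1]$ on the set of worlds. It is *normalized* if it takes the value $1$. The *necessity* of a clause is $N_\pi(e)=\min\{1-\pi(\omega):\omega\not\models e\}$. For distributions $\rho$ and $\pi$, put

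$$
\begin{aligned}
H_r(\rho)&=\max\big(N_\rho(e_0),\dots,N_\rho(e_k)\big),\\
B_r(\rho,\pi)&=\min\big(\lambda,\ N_\rho(e_{k+1}),\dots,N_\rho(e_m),\ 1-N_\pi(e_{m+1}),\dots,1-N_\pi(e_l)\big).
\end{aligned}
$$

**Definition 1.** A normalized distribution $\pi$ is an *answer set* of $P$ if it is a maximal element of
$$\{\rho: H_r(\rho)\ge B_r(\rho,\pi)\text{ for all }r\in P\}.$$

If all clauses are literals, apart from the heads of constraints, this is the strong semantics of Bauters et al. (2015, Section 4.1). If no rule is strong, it is their weak semantics for clausal programs (their Section 4.2). *Normal* programs satisfy both restrictions. We require normalization, so "answer set" always means *consistent* answer set.

A *weight set* is a finite set $C\subseteq[0,1]$ that contains $C_0=\{0,\frac12,1\}$ and is closed under $t\mapsto1-t$. A *$C$-program* has all its weights in $C$. The least such $C$ is the set $cert^+(P)$ of Bauters et al.

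**Definition 2.** A program $P$ *represents* $S\subseteq[0,1]^n$ if there are clauses $e_1,\dots,e_n$, called *visible*, such that
$$S=\{(N_\pi(e_1),\dots,N_\pi(e_n)):\pi\text{ is an answer set of }P\}.$$

### 2.2 Atomic Programs

A program is *atomic* if all its clauses are atoms, apart from the heads of constraints. For atomic programs we also take the visible clauses to be atoms.

A *valuation* is a map $V:At(P)\to[0,1]$. We define $H_r(U)$ and $B_r(U,V)$ by substituting $U(a)$ for $N_\rho(a)$, $V(a)$ for $N_\pi(a)$, and $0$ for $N_\rho(\bot)$. We say that $U$ *solves* $P^V$ if $H_r(U)\ge B_r(U,V)$ for all $r\in P$. Let $AS(P)$ be the set of valuations $V$ that are minimal solutions of $P^V$.

**Lemma 1.** Let $P$ be atomic. Then $\pi\mapsto(N_\pi(a))_{a\in At(P)}$ is a bijection from the answer sets of $P$ onto $AS(P)$. Its inverse maps $V$ to $\pi_V$, where $\pi_V(\omega)=\min\{1-V(a):a\notin\omega\}$.

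See Appendix A.1 for the proof. From now on we also call the members of $AS(P)$ answer sets.

Let $P_0\cup P_1$ be atomic, and call the atoms outside $At(P_0)$ *new*. We say that $P_1$ is a *tight extension* of $P_0$ if

- all head atoms of $P_1$ are new, and
- the new atoms can be ordered so that, in each rule of $P_1$, the new atoms of the positive body precede all head atoms.

A program is *tight* if it is a tight extension of the empty program. A rule $r$ *supports* its head atom $a$ in $V$ if $B_r(V,V)=V(a)$ and $V(b)<V(a)$ for every other head atom $b$.

The next lemma adapts splitting (Lifschitz and Turner 1994) and the classical support criteria (Fages 1994; Ben-Eliyahu and Dechter 1994).

**Lemma 2.** Let $P_1$ be a tight extension of $P_0$. Then $V\in AS(P_0\cup P_1)$ iff

1. the restriction of $V$ to $At(P_0)$ is in $AS(P_0)$;
2. $V$ solves $P_1^V$; and
3. every new atom $a$ with $V(a)>0$ is supported in $V$ by a rule of $P_1$.

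See Appendix A.1 for the proof. We often use the following consequence.

> $(*)$ In an answer set, a new atom that no strong rule supports has as its value the largest body value among the non-strong rules with that head.

Two constructions follow. To *guess* a new atom $x$, we add $x\leftarrow not\ \bar x$ and $\bar x\leftarrow not\ x$. Then $x$ takes an arbitrary value in $[0,1]$ and $\bar x$ takes the complementary value.

We can also *compute* any circuit with gates $\min$, $\max$, $1-t$ and constants from $C$, using one new atom $o$ per gate. The three operations are given by $\{o\leftarrow a,b\}$, $\{o\leftarrow a,\ \ o\leftarrow b\}$ and $\{o\leftarrow not\ a\}$. A positive constant is a weighted fact, and $0$ is an atom without rules. The constant $\frac12$ is also given by $o\leftarrow not\ o$, so the rules can be taken unweighted when $C=C_0$. Neither construction uses a strong rule.

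### 2.3 Systems of Order Inequalities

A *term* over $C$ is a variable $x_i$, an expression $1-x_i$, or a constant $c\in C$. We write $t^*$ for the term that denotes $1-t$. A *$C$-system* is a finite set of *non-strict* inequalities $s\le t$ and *strict* inequalities $s<t$ between terms. Its solutions are taken in $[0,1]^n$.

A set is *order-definable* over $C$ if it is a finite union of solution sets of $C$-systems. Equivalently, it is defined by a Boolean combination of inequalities between terms.

## 3 Characterizing the Representable Sets

We first show that a strong rule is sensitive to at most one strict inequality (Section 3.1). We then show that one strong rule can enforce any strict inequality (Section 3.2). Section 3.3 combines the two.

### 3.1 Rescaling Answer Sets

**Definition 3.** A *$C$-rescaling* is a nondecreasing map $h:[0,1]\to[0,1]$ that fixes every element of $C$ and satisfies $h(1-t)=1-h(t)$.

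A rescaling commutes with all operations in a rule, so it preserves the satisfaction of rules. It need not preserve minimality, because it can merge degrees.

**Example 1.** Guess $x$ and $y$, and add $a;b\leftarrow y$ and $b\leftarrow x$. There is an answer set with $x=b=0.6$ and $y=a=0.8$. A $C_0$-rescaling may send both $0.6$ and $0.8$ to $0.7$. Then $b$ alone satisfies the strong rule, $a$ loses its support, and the result is not an answer set.

The next lemma says that this is the only obstruction, even with positive recursion and clauses.

**Lemma 3.** Let $\pi$ be an answer set of a $C$-program $P$, and let $h$ be a $C$-rescaling. Suppose that for every strong rule $r\in P$ and every clause $e$ in its head,
$$N_\pi(e)<B_r(\pi,\pi)\quad\text{implies}\quad h(N_\pi(e))<h(B_r(\pi,\pi)).\tag{2}$$
Then $h\circ\pi$ is an answer set of $P$, and $N_{h\circ\pi}=h\circ N_\pi$.

See Appendix A.2 for the proof.

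For a given rule it suffices to check (2) for the largest head necessity below $B_r(\pi,\pi)$, if there is one. We call the pair formed by this necessity and $B_r(\pi,\pi)$ the *critical pair* of $r$. Thus each strong rule has at most one critical pair, however long its head is, and $h$ only has to keep its two members apart. In particular, strictly increasing rescalings always preserve answer sets.

### 3.2 Enforcing Inequalities

In Example 1, an answer set with $a=0$ exists for all values of $x$ and $y$. To *enforce* $x<y$, we must eliminate this alternative without using a second strong rule.

We start from a program of Przymusinski (1991) that has no partial stable model. It consists of $w_0;w_1;w_2\leftarrow$ and an odd cycle of negations. We add $a$ as a fourth disjunct, and arrange that we are left with Przymusinski's program when $a=0$.

**Definition 4.** For atoms $x$ and $y$, the unweighted program $Less(x,y)$ has new atoms $a,g,w_0,w_1,w_2$ and the following rules, with indices modulo 3:

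$$
\begin{gathered}
a;w_0;w_1;w_2\leftarrow g\\
g\leftarrow y\qquad\quad g\leftarrow not\ x\qquad\quad g\leftarrow not\ a\\
w_0\leftarrow a,\,x\qquad\quad w_0\leftarrow a,\,not\ y\\
w_i\leftarrow not\ w_{i+1},\,not\ a\qquad(i=0,1,2).
\end{gathered}
$$

**Lemma 4.** Let $x$ and $y$ be atoms of an atomic program $P$. Restriction to $At(P)$ is a bijection from $AS(P\cup Less(x,y))$ onto $\{V\in AS(P):V(x)<V(y)\}$.

See Appendix A.3 for the proof.

Non-strict inequalities need no strong rule, because their solutions can be generated directly from a guess.

**Lemma 5.** Let $K\subseteq[0,1]^n$ be the nonempty solution set of a $C$-system without strict inequalities. There is a circuit of size polynomial in $n$ and $|C|$ that maps $[0,1]^n$ onto $K$.

See Appendix A.3 for the proof.

### 3.3 The Hierarchy of Strong Disjunction

We can now state the main result.

**Proposition 1.** Let $C$ be a weight set, $d\ge0$ and $S\subseteq[0,1]^n$. The following are equivalent.

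- (a) $S$ is represented by a $C$-program with at most $d$ strong rules.
- (b) $S$ is a finite union of solution sets of $C$-systems, each with at most $d$ strict inequalities.
- (c) $S$ is represented by a tight atomic $C$-program with at most $d$ strong rules, each with four head atoms.

The program in (c) can be chosen of size polynomial in $n$, $d$, $|C|$ and the number of systems in (b). If $C=C_0$, it can also be chosen unweighted.

See Appendix A.4 for the proof.

**Corollary 1.** The $C$-programs represent exactly the sets that are order-definable over $C$. The normal $C$-programs represent exactly the closed ones among these sets, and so do the clausal $C$-programs.

*Proof.* The first claim is immediate. For $d=0$, the sets in (b) are closed and the programs in (c) are normal. Conversely, write a closed order-definable set as a finite union of nonempty solution sets. It is then also the union of their closures. The closure of a nonempty set defined by linear inequalities is obtained by making them all non-strict. ∎

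In particular, no clausal program represents the answer sets of program (1).

**Corollary 2.** Let $d\ge1$. The set $S_d=\{x\in[0,1]^d:0<x_1<\dots<x_d\}$ is represented by an unweighted program with $d$ strong rules. It is not represented by any program with fewer strong rules, whatever its weights.

*Proof.* The first claim follows from Proposition 1. For the second, let $C$ be any weight set, and choose $v\in S_d$ with $v_d$ below the least positive element of $C$. Consider a $C$-system that has $v$ as a solution and has all its solutions in $S_d$.

Put $x_0=v_0=0$. Lowering $v_i$ to $v_{i-1}$ gives a point outside $S_d$. Among the inequalities between terms that hold at $v$, this point violates only $x_{i-1}<x_i$ and $x_i^*<x_{i-1}^*$. The system must therefore contain one of these two for each $i=1,\dots,d$. Now apply Proposition 1. ∎

## 4 Comparing Certainty Degrees within Programs

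Lemma 5 generates solutions of non-strict inequalities, but it does not test degrees that another part of the program has derived. Two strong rules can perform such a test. They play a game of matching pennies on the interval $[y,x]$, which has no equilibrium when $y<x$.

**Definition 5.** The unweighted program $Leq(x,y)$ has new atoms $a,b,p,q$ and the rules

$$
\begin{aligned}
a;b&\leftarrow x &\quad a&\leftarrow y &\quad a&\leftarrow x,\,not\ p &\quad p&\leftarrow not\ b\\
p;q&\leftarrow not\ y & b&\leftarrow y & b&\leftarrow x,\,not\ q & q&\leftarrow not\ a .
\end{aligned}
$$

**Lemma 6.** Let $x$ and $y$ be atoms of an atomic program $P$. Restriction to $At(P)$ is a bijection from $AS(P\cup Leq(x,y))$ onto $\{V\in AS(P):V(x)\le V(y)\}$.

See Appendix A.5 for the proof.

An *atomic $C$-program with comparisons* may also contain body conditions $[s<t]$ and $[s\le t]$, where $s$ and $t$ are terms whose variables are atoms. Such a condition contributes $1$ to the minimum in $B_r(U,V)$ if it holds in $V$, and $0$ otherwise. Like negation-as-failure, it is evaluated in the guess $V$. The set $AS(P)$ is defined as before.

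**Example 2.** The rule $closevalve\leftarrow sprinkler,\,[rain<sprinkler]$ recommends closing the valve only if the sprinkler is the more certain explanation.

**Proposition 2.** For every atomic $C$-program $P$ with comparisons, there is an atomic $C$-program $P'$ without comparisons, of size linear in that of $P$, such that restriction to $At(P)$ is a bijection from $AS(P')$ onto $AS(P)$.

See Appendix A.5 for the proof.

The condition $[a\le0]$ is the Gödel negation of $a$. Bauters et al. (2015) identify this as the negation underlying the earlier semantics of Nicolas et al. (2006). By Proposition 2, atomic programs can use both readings of negation side by side without any extension of the semantics.

Comparisons also determine which sets have short programs. The *type* of $v\in[0,1]^n$ is the bit string that records which inequalities $s\le t$ between terms hold at $v$. An order-definable set is determined by the types of its points.

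**Proposition 3.** Fix a weight set $C$, and let $S_n\subseteq[0,1]^n$ be order-definable over $C$ for each $n$. The sets $S_n$ are represented by atomic $C$-programs of size polynomial in $n$ iff the language of all types of their points is in $\Sigma_2^P/\mathrm{poly}$.

See Appendix A.5 for the proof.

## 5 Scales and Shapes of Answer Sets

Program (1) shows that $cert^+(P)$ does not suffice for reasoning with disjunctive programs. We now determine how many further degrees are needed. Table 1 collects the results.

**Table 1.** Expressiveness of $C$-programs, and the worst-case number of degrees outside $C$ needed for reasoning with thresholds in $C$.

| strong rules | represented sets | existence, brave reasoning | cautious reasoning |
|---|---|---|---|
| none | closed order-definable | $0$ | $0$ |
| at most $d$, with $d\ge1$ | at most $d$ strict inequalities per system | $2d-2$ | $2d$ |
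| any number | order-definable | unbounded | unbounded |

### 5.1 The Number of Certainty Degrees

**Proposition 4.** Let $\pi$ be an answer set of a $C$-program $P$ with at most $d$ strong rules. Let $e$ be a clause and $\lambda\in C$.

1. If $N_\pi(e)\ge\lambda$, then $P$ has an answer set with this property that takes at most $\max(0,2d-2)$ values outside $C$.
2. If $N_\pi(e)<\lambda$, then $P$ has an answer set with this property that takes at most $2d$ values outside $C$.

For $C=C_0$ and every $d\ge1$, both bounds are attained by an unweighted program.

See Appendix A.6 for the proof. Taking $\lambda=0$ in the first part covers the existence of answer sets. Thus program (1) has the least possible number of strong rules for a program that has answer sets, but none over $cert^+(P)$.

For unweighted programs it is natural to use the scales $\mathbb Q_k=\{0,\frac1k,\dots,1\}$. Let $res(P)$ be the least $k\ge1$ such that $P$ has an answer set with all values in $\mathbb Q_k$.

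**Proposition 5.** Let $P$ be an unweighted atomic program with at most $n$ atoms and at most $d$ strong rules. If $P$ has an answer set, then
$$res(P)\le\max\big(2,\min(n,2d)\big).$$
For all $n\ge4$ and $d\ge2$, equality holds for some such program in which heads have at most two atoms and positive bodies are empty.

See Appendix A.6 for the proof.

### 5.2 The Space of Answer Sets

We finally consider the space $AS(P)\subseteq[0,1]^{At(P)}$ itself, with no atoms hidden. A subset of $\mathbb R^m$ is *semialgebraic* if it is defined by a Boolean combination of polynomial inequalities.

**Proposition 6.** A topological space is homeomorphic to $AS(P)$ for some atomic program $P$ iff it is homeomorphic to a semialgebraic set. It is homeomorphic to $AS(P)$ for some normal atomic program $P$ iff it is homeomorphic to a compact semialgebraic set. In both cases $P$ can be chosen tight and unweighted, with at most two atoms in each head.

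See Appendix A.7 for the proof.

## 6 Related Work

We discuss, in turn, the semantics of PASP, the role of disjunction in classical ASP, and fuzzy ASP.

### 6.1 Semantics of Possibilistic Programs

The semantics and the two disjunctions are due to Bauters et al. (2011; 2015). They compare the disjunctions by their complexity, and find the same complexity for both in the two-valued case when negation-as-failure is allowed. Corollary 1 separates the two once degrees are taken into account.

Their Example 5 contains the segment of answer sets and the remark on $cert^+(P)$ for normal programs, which corresponds to $d=0$ in Proposition 4. The semantics of Nicolas et al. (2006) and Nieves et al. (2013) attach degrees to the finitely many classical answer sets, so our geometric question does not arise for them.

### 6.2 Disjunction in Classical ASP

Disjunction can be shifted out of head-cycle-free programs (Ben-Eliyahu and Dechter 1994), and Eiter et al. (2004) study its elimination under several notions of equivalence. Over finite structures, separating disjunctive from normal programs amounts to separating NP from coNP (Zhang and Zhang 2013). Our separations need no complexity assumption, hold regardless of program size, and are witnessed by tight programs.

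Proposition 3 is a graded, nonuniform counterpart of the fact that disjunctive Datalog captures $\Sigma_2^P$ (Eiter et al. 1997). Its proof uses the encoding of Eiter and Gottlob (1995). The odd cycle in Definition 4 is from Przymusinski (1991). What we add is its use as a test of a strict inequality within a single rule.

### 6.3 Fuzzy ASP and Order Constraints

By Lemma 1, atomic programs are also fuzzy answer set programs with minimum in bodies, maximum in heads and the negation $1-t$. Our results therefore apply to that fragment. Janssen et al. (2012) prove a support criterion for fuzzy programs without disjunctive heads, of which Lemma 2 is a variant.

The closest earlier work is that of Alviano and Peñaloza (2015). They shift the maximum out of the heads of head-cycle-free fuzzy programs by computing strict comparisons with Łukasiewicz connectives, including a recursive rule $q\leftarrow q\oplus q$. A link from disjunction to strict comparisons is thus already present in their translation. We prove the converse direction and the exact count. Corollary 2 also shows that no such shift can stay within minimum, maximum and $1-t$.

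The solver of Mushthofa et al. (2014) searches for answer sets on the scales $\mathbb Q_k$. Alviano and Peñaloza point out that exponentially many $k$ must be tried for general fuzzy programs. Proposition 5 gives the exact, linear bound for the unweighted fragment considered here.

Invariance under monotone maps is a standard tool for constraints over dense orders (see Bodirsky and Kára 2010). Lemma 3 supplies the additional condition under which minimality is preserved.

## 7 Conclusions

We characterized the sets of certainty degrees represented by the consistent answer sets of possibilistic programs. Normal and clausal programs represent the closed order-definable sets, and each strong rule adds exactly one strict inequality. This gives a strict hierarchy and optimal bounds on the number of degrees needed for reasoning. For atomic programs, it also leads to a linear translation of comparisons and to a description of all spaces of answer sets up to homeomorphism.

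The characterization uses auxiliary atoms and heads with four atoms. We leave open which sets are obtained without auxiliary atoms, and which are obtained with $d$ strong rules of two atoms each.

## Appendix A: Proofs

When a single valuation is under discussion, we write $a$ for $V(a)$.

### A.1 Atomic Programs

*Proof of Lemma 1.* For any valuation $U$, the distribution $\pi_U$ has value $1$ at the world $At(P)$ and satisfies $N_{\pi_U}(a)=U(a)$. Every $\rho$ that induces $U$ on the atoms satisfies $\rho\le\pi_U$. Moreover, $U\le U'$ iff $\pi_U\ge\pi_{U'}$. For normalized distributions $N(\bot)=0$, so the inequalities in Definition 1 depend only on the induced valuations.

Let $\pi$ be an answer set that induces $V$. Then $\pi_V\ge\pi$ satisfies the same inequalities, so $\pi=\pi_V$. A solution $U<V$ of $P^V$ would give $\pi_U>\pi$, contradicting maximality. Hence $V\in AS(P)$.

Conversely, let $V\in AS(P)$, and let $\rho\ge\pi_V$ satisfy the inequalities for $\pi_V$. Then $\rho$ is normalized and induces a solution $U\le V$ of $P^V$. So $U=V$ and $\rho\le\pi_V$. ∎

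*Proof of Lemma 2.* Let $P=P_0\cup P_1$ and $V\in AS(P)$. Condition 2 is clear. If the restriction of $V$ were not a minimal solution of $P_0^V$, we could extend a smaller solution by the values of $V$ on the new atoms. This leaves the heads of $P_1$ unchanged and increases no body, contradicting the minimality of $V$.

Suppose that a new atom $a$ with $V(a)>0$ is unsupported. For each rule $r$ with $a$ in its head, either $B_r(V,V)<V(a)$ or another head atom has value at least $B_r(V,V)$, since otherwise $r$ would support $a$. Lowering $V(a)$ slightly therefore gives a smaller solution of $P^V$, a contradiction.

Conversely, assume conditions 1–3, and let $U\le V$ solve $P^V$. By condition 1, $U$ and $V$ agree on $At(P_0)$. We show $U(a)=V(a)$ for the new atoms by induction on their order. This is trivial if $V(a)=0$. Otherwise let $r$ support $a$. By induction, $B_r(U,V)=B_r(V,V)=V(a)$. Every other head atom $b$ has $U(b)\le V(b)<V(a)$. Hence $U(a)\ge V(a)$. ∎

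### A.2 Rescaling

*Proof of Lemma 3.* Put $\sigma=h\circ\pi$. The map $h$ commutes with $\min$, $\max$ and $1-t$, and fixes $C$. Therefore
$$N_\sigma=h\circ N_\pi,\qquad H_r(\sigma)=h(H_r(\pi)),\qquad B_r(\sigma,\sigma)=h(B_r(\pi,\pi)).$$
So $\sigma$ is normalized and $H_r(\sigma)\ge B_r(\sigma,\sigma)$ for all $r$. It remains to prove maximality. Suppose that some $\rho>\sigma$ satisfies $H_r(\rho)\ge B_r(\rho,\sigma)$ for all $r$.

*A perturbation of $\pi$.* Let
$$D=\{\omega:\rho(\omega)>\sigma(\omega)\},\qquad t=\max_{\omega\in D}\,(1-\pi(\omega)),\qquad D_0=\{\omega\in D:1-\pi(\omega)=t\}.$$
Then
$$1-\rho(\omega)<h(t)\quad\text{for all }\omega\in D_0,\tag{3}$$
and in particular $t>0$. Let $L$ consist of $C$ and all values of $\pi$ and $1-\pi$. Choose $\varepsilon>0$ with $[t-\varepsilon,t)\cap L=\emptyset$. Let $\pi'$ equal $\pi+\varepsilon$ on $D_0$, and $\pi$ elsewhere.

If $N_\pi(e)=t$ and a world of $D_0$ falsifies $e$, then $N_{\pi'}(e)=t-\varepsilon$. In all other cases $N_{\pi'}(e)=N_\pi(e)$.

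Since $\pi'>\pi$ and $\pi$ is an answer set, some rule $r$ satisfies
$$H_r(\pi')<B_r(\pi',\pi)\le B_r(\pi,\pi)\le H_r(\pi).$$
The head value has changed, so $H_r(\pi)=t$ and $H_r(\pi')=t-\varepsilon$. Both body values lie in $L\cup\{t-\varepsilon\}$, so both equal $t$. We show that $\rho$ violates $r$.

*The head.* Let $e$ be a head clause of $r$. If $N_\pi(e)=t$, then its necessity has dropped, so a world of $D_0$ falsifies it. By (3), $N_\rho(e)<h(t)$. If $N_\pi(e)<t$, then $r$ is strong, because another head clause has necessity $t$. By (2), $N_\rho(e)\le h(N_\pi(e))<h(t)$. Hence $H_r(\rho)<h(t)$.

*The body.* Let $e$ be in the positive body of $r$, and let $\omega$ falsify $e$. As $N_{\pi'}(e)\ge t$, we have $1-\pi(\omega)\ge t$ and $\omega\notin D_0$. By the choice of $t$, it follows that $\omega\notin D$. So $1-\rho(\omega)=h(1-\pi(\omega))\ge h(t)$, and thus $N_\rho(e)\ge h(t)$.

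The weight of $r$ satisfies $\lambda=h(\lambda)\ge h(t)$. Each clause $e$ of the negative body satisfies $1-N_\sigma(e)=h(1-N_\pi(e))\ge h(t)$. Hence $B_r(\rho,\sigma)\ge h(t)>H_r(\rho)$, a contradiction. ∎

### A.3 Enforcing Inequalities

*Proof of Lemma 4.* The order $g,a,w_0,w_1,w_2$ makes $Less(x,y)$ a tight extension of $P$, so Lemma 2 applies. Fix an answer set of $P$, and put
$$\alpha=\max(x,1-y),\qquad\gamma=\max(y,1-x).$$
Then $x<y$ iff $\alpha<\gamma$. Also $1-\gamma=\min(x,1-y)\le\alpha$. Consider an extension to an answer set of $P\cup Less(x,y)$. By $(*)$, $g=\max(\gamma,1-a)$.

Suppose that $a=0$. Then $g=1$, so some $w_i$ equals $1$. Whenever $w_j=1$, the strong rule does not support $w_{j-1}$, and all other rules for $w_{j-1}$ have body value $0$. Thus $w_j=1$ implies $w_{j-1}=0$. So $w_{i-1}=0$, and the cyclic rule for $w_{i-2}$ gives $w_{i-2}=1$. But then $w_i=w_{i-3}=0$, a contradiction.

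Hence $a>0$. Only the strong rule can support $a$, so $a=g>w_i$ for all $i$. As $1-w_{i+1}>1-a$, each cyclic rule has body value $1-a$. So $1-a\le w_i<g$, which forces $a=g=\gamma$. The two remaining rules for $w_0$ give $\min(a,\alpha)\le w_0<a$. Hence $\alpha<\gamma$, that is, $x<y$. By $(*)$, the extension is
$$a=g=\gamma,\qquad w_0=\alpha,\qquad w_1=w_2=1-\gamma.$$

Conversely, if $x<y$, then $1-\gamma\le\alpha<\gamma$, and these values satisfy all rules. The strong rule supports $a$. Each other new atom equals the largest body value of its non-strong rules. By Lemma 2, the extension is an answer set. ∎

*Proof of Lemma 5.* Let $\preceq$ be the least preorder on terms such that

- $s\preceq t$ and $t^*\preceq s^*$ for each inequality $s\le t$ of the system;
- $c\preceq c'$ for all constants $c\le c'$; and
- $0\preceq t\preceq1$ for all terms $t$.

Then $s\preceq t$ iff $t^*\preceq s^*$, and $s\preceq t$ implies $s\le t$ on $K$. Since $K\ne\emptyset$, the preorder agrees with $\le$ on the constants. For $u\in[0,1]^n$, put
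$$
\begin{aligned}
lo_t(u)&=\max\{s(u):s\preceq t\},&\qquad c_t^-&=\max\{c\in C:c\preceq t\},\\
hi_t(u)&=\min\{s(u):t\preceq s\},& c_t^+&=\min\{c\in C:t\preceq c\}.
\end{aligned}
$$
Writing $\operatorname{med}$ for the median of three numbers, which is expressible with $\min$ and $\max$, define
$$F_t(u)=\operatorname{med}\big(c_t^-,\ c_t^+,\ \operatorname{med}(lo_t(u),\,hi_t(u),\,\tfrac12)\big).$$

We have $F_c=c$ for $c\in C$. We also have $F_{t^*}=1-F_t$, because $lo_{t^*}=1-hi_t$ and $c^-_{t^*}=1-c^+_t$ for all $t$. So the point $F(u)=(F_{x_1}(u),\dots,F_{x_n}(u))$ satisfies $t(F(u))=F_t(u)$ for every term $t$.

The four quantities above are monotone in $t$ with respect to $\preceq$. Hence $s\preceq t$ implies $F_s\le F_t$, and $F(u)\in K$. If $u\in K$, then $lo_t(u)=hi_t(u)=t(u)$ and $c_t^-\le t(u)\le c_t^+$, so $F(u)=u$. Thus $F$ maps onto $K$, and its circuit has polynomial size. ∎

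### A.4 The Characterization

*Proof of Proposition 1.* The implication (c)⇒(a) is trivial.

(a)⇒(b). Let $v\in S$ come from an answer set $\pi$, and let $L_v$ be the set of values of the terms at $v$. For each critical pair $\alpha<\beta$ of $\pi$, choose consecutive elements $\ell<\ell'$ of $L_v$ with $\ell\le\alpha<\ell'$. Choose also terms $s$ and $t$ with $s(v)=\ell$ and $t(v)=\ell'$.

Let $\Sigma_v$ consist of these inequalities $s<t$, of which there are at most $d$, and of all non-strict inequalities that hold at $v$. Then $v$ solves $\Sigma_v$.

Let $w$ be any solution of $\Sigma_v$. By the non-strict inequalities, $t(v)\mapsto t(w)$ is a well-defined nondecreasing map on $L_v$. It fixes $C$ and commutes with complementation. Its piecewise linear extension is therefore a $C$-rescaling $h$.

By the strict inequalities, $h$ is strictly increasing on each chosen interval $[\ell,\ell']$. For the corresponding critical pair we get
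$$h(\alpha)<h(\min(\beta,\ell'))\le h(\beta).$$
By Lemma 3, $h\circ\pi$ is an answer set, and its visible degrees are $w$. So $w\in S$.

Thus $S$ is the union of the solution sets of the systems $\Sigma_v$. There are only finitely many different systems, because there are finitely many terms.

(b)⇒(c). Discard the unsatisfiable systems. If none remains, use a constraint with empty body. Otherwise let $\Sigma_1,\dots,\Sigma_p$ be the remaining systems. List the strict inequalities of $\Sigma_j$ as $s_{jl}<t_{jl}$ for $l=1,\dots,d$, padding with $0<1$. Let $F^j$ be the circuit of Lemma 5 for the non-strict inequalities of $\Sigma_j$.

Guess atoms $u_1,\dots,u_n$ and $z_1,\dots,z_p$, and add the constraints
$$\leftarrow not\ z_1,\dots,not\ z_p\qquad\text{and}\qquad\leftarrow z_i,z_j\quad(i\ne j).$$
They hold iff one $z_j$ is $1$ and the others are $0$. Next compute atoms
$$x_i=\max_j\min(z_j,F^j_i(u)),\qquad f_l=\max_j\min(z_j,s_{jl}(x)),\qquad g_l=\max_j\min(z_j,t_{jl}(x)).$$
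Finally add $Less(f_l,g_l)$ for $l=1,\dots,d$, each with its own new atoms.

When $z_j=1$, the vector $x=F^j(u)$ ranges over the solutions of the non-strict part of $\Sigma_j$. By Lemma 4, the final rules retain exactly those that also satisfy the strict part. So the program represents $S$ with visible atoms $x_1,\dots,x_n$. It is tight, has $d$ strong rules and polynomial size, and is unweighted if $C=C_0$. ∎

### A.5 Comparisons

*Proof of Lemma 6.* The program $Leq(x,y)$ is a tight extension of $P$, so Lemma 2 applies.

Suppose that $x\le y$. All rules with $a$ or $b$ in the head have body value at most $y$, so $a=b=y$ in any extension. All rules with $p$ or $q$ in the head then have body value $1-y$, so $p=q=1-y$. These values satisfy all rules and are supported by non-strong rules. Hence there is exactly one extension.

Suppose that $x>y$ and that an extension exists. Satisfaction and support give $a,b\in[y,x]$ and $\max(a,b)=x$. In turn, they give $p,q\in[1-x,1-y]$ and $\max(p,q)=1-y$. By $(*)$,
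$$
\begin{aligned}
a\le b&\ \Rightarrow\ a=1-p,&\qquad p\le q&\ \Rightarrow\ p=1-b,\\
b\le a&\ \Rightarrow\ b=1-q,& q\le p&\ \Rightarrow\ q=1-a.
\end{aligned}
$$

If $a=x$, then $b=1-q$, so $p\ge1-b=q$. Hence $p=1-y$ and $q=1-x$. This gives $b=x$, and so $a=1-p=y$, a contradiction.

If $a<x$, then $b=x$ and $a=1-p$, so $q\ge1-a=p$. Hence $p=1-x$ and $a=x$, again a contradiction. ∎

*Proof of Proposition 2.* For each pair $(s,t)$ such that $[s<t]$ or $[t\le s]$ occurs in $P$, guess a new atom $z$ and add $\leftarrow z,\bar z$. Replace $[s<t]$ by $not\ \bar z$, and $[t\le s]$ by $not\ z$.

The guessed atoms occur only under $not$ in the modified rules of $P$. So for a fixed $V$, the inequalities for the old atoms and those for the guessed atoms are independent. An answer set of the resulting program therefore consists of a choice of each $z\in\{0,1\}$, together with an answer set of $P$ in which the comparisons are fixed to the chosen truth values.

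For each pair, compute the required arguments by circuits and add
$$Less\big(\min(s,z),\,\max(t,\bar z)\big)\qquad\text{and}\qquad Leq\big(\min(t,\bar z),\,s\big).$$
For $z=1$ these test $s<t$ and $0\le s$. For $z=0$ they test $0<1$ and $t\le s$. By Lemmas 4 and 6, exactly the answer sets with correct choices remain, each with a unique extension. Each pair adds a bounded number of rules of bounded length. ∎

*Proof of Proposition 3.* Suppose that $S_n$ is represented by an atomic $C$-program $P$ of polynomial size, with $m$ atoms. Divide each interval between consecutive elements of $C$ into $m+1$ equal parts, and let $G$ be the resulting grid.

A strictly increasing $C$-rescaling moves the values of any answer set into $G$ without changing the type of its visible part. If $V$ has values in $G$ and $U<V$ solves $P^V$, then rounding $U$ down to $G$ gives another solution below $V$. Indeed, rounding is monotone and fixes the weights and all values $1-V(a)$.

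So a type occurs in $S_n$ iff there is a $G$-valued $V$ that solves $P^V$, has a visible part of that type, and has no smaller $G$-valued solution. This is a $\Sigma_2^P$ condition with advice $P$.

Conversely, suppose that the language is in $\Sigma_2^P/\mathrm{poly}$. For each $n$, the types of the points of $S_n$ are then the models of a polynomial-size formula $\exists X\,\forall Y\,\varphi(Z,X,Y)$. Here $\varphi$ is in 3-DNF, and $Z$ has a variable $z_{st}$ for each inequality $s\le t$. The construction of Eiter and Gottlob (1995) gives a classical disjunctive program of polynomial size whose answer sets correspond to the assignments to $Z\cup X$ that satisfy $\forall Y\varphi$.

Add $\leftarrow a,\,not\ a$ for each of its atoms. The remaining possibilistic answer sets are the $\{0,1\}$-valued ones, and these are the classical answer sets (Bauters et al. 2015, Propositions 5 and 6). Now guess $x_1,\dots,x_n$, and add for all terms $s$ and $t$ the constraints
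$$\leftarrow z_{st},\,[t<s]\qquad\text{and}\qquad\leftarrow not\ z_{st},\,[s\le t].$$
They retain exactly the answer sets in which $Z$ is the type of $x$. So the visible values $x$ range over $S_n$. Proposition 2 removes the comparisons. ∎

### A.6 The Number of Degrees

*Proof of Proposition 4.* Take the critical pairs of $\pi$ and, for part 2, also the pair $N_\pi(e)<\lambda$. Let $p$ be the number of pairs, so that $p\le d$ in part 1 and $p\le d+1$ in part 2.

For each pair, choose a number strictly between its members that is neither in $C$ nor a value of $\pi$ or $1-\pi$. Let $\Theta$ consist of these numbers and their complements. At most $p$ elements of $\Theta$ lie in $[0,\frac12]$.

Define $h$ on $[0,\frac12]$ as follows. It fixes the points of $C\cup\Theta$. On each open interval between consecutive such points it is constant. The constant is an endpoint that lies in $C$ if there is one, and the midpoint otherwise. Extend $h$ by $h(1-t)=1-h(t)$.

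This is a $C$-rescaling, and $t<\theta<t'$ with $\theta\in\Theta$ implies $h(t)<\theta<h(t')$. So $h$ keeps all the pairs apart. By Lemma 3, $h\circ\pi$ is an answer set. Since $h(\lambda)=\lambda$, it has the required property.

Its values outside $C$ are midpoints of intervals with both endpoints in $\Theta$. There are at most $\max(0,p-1)$ of these on each side of $\frac12$, which gives both bounds.

For optimality, apply Proposition 1 to the system
$$0<x_1<\dots<x_d\le\tfrac12,\qquad y_i=1-x_i\quad(i=1,\dots,d).$$
Every solution has at least $2d-2$ different values outside $C_0$. Every solution with $x_d<\frac12$ has $2d$ such values. The complement of each of them is a value of the underlying distribution. ∎

*Proof of Proposition 5.* **Upper bound.** First, $AS(P)$ is an antichain. If $V'\le V$ are answer sets, then $B_r(V',V)\le B_r(V',V')$ for all $r$. So $V'$ solves $P^V$, and $V'=V$.

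For $V\in AS(P)$, let $G$ consist of $0$, $1$ and the values of $V$. We claim that $G$ is closed under complementation. Suppose that $s\in G$ and $1-s\notin G$, so that $s\notin C_0$. Some strictly increasing $C_0$-rescaling lowers $s$ slightly and fixes all other elements of $G$. By Lemma 3 it produces an answer set below $V$, which is impossible.

Let $|G|=k+1$. By the claim, the increasing bijection from $G$ to $\mathbb Q_k$ extends linearly to a strictly increasing $C_0$-rescaling. So we may assume that $G=\mathbb Q_k$. By Proposition 4, we can choose $V$ with $|G|\le3+\max(0,2d-2)$. Hence $res(P)\le\max(2,2d)$.

Clearly $k\le n+1$. If $k=n+1\ge3$, then all atoms have values in $[\frac1k,\frac{k-1}k]$. Both members of each critical pair also lie in this interval, because a body value is at most the head value. Let $h$ map this interval increasingly and linearly onto $[0,1]$, and be constant on either side of it. By Lemma 3, $h\circ V$ is an answer set with values in $\mathbb Q_{k-2}$. Hence $res(P)\le\max(2,n)$ as well.

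**Lower bound.** Put $m=\min(n,2d)\ge4$ and $j=\lceil m/2\rceil$. Then $2\le j\le m-2$ and $j\le d$. Let $P_m$ be the program

$$
\begin{aligned}
p_i&\leftarrow not\ p_{m-i} &&(i=1\text{ or }j<i<m)\\
p_{i-1};p_i&\leftarrow not\ p_{m-i} &&(2\le i\le j)\\
p_{m-1}&\leftarrow not\ p_i &&(1\le i\le j)\\
p_{m-1};p_m&\leftarrow\\
&\leftarrow not\ p_m .
\end{aligned}
$$

It has $m$ atoms and $j$ strong rules, and $P_4$ is program (1). For $1\le i<m$, let $r_i$ be the rule with index $i$ in the first two lines.

The valuation $p_i=i/m$ satisfies all rules. In it, $r_i$ supports $p_i$, and the disjunctive fact supports $p_m$. By Lemma 2 it is an answer set.

Now consider any answer set. The constraint gives $p_m=1$. Since $p_m$ is supported, $p_{m-1}<1$. The third line then gives $p_1,\dots,p_j>0$.

The atom $p_j$ occurs in the head of $r_j$ only, so $r_j$ supports it. For $i<j$, the atom $p_i$ occurs in the heads of $r_i$ and $r_{i+1}$ only. A rule supports at most one atom. By downward induction, $r_i$ therefore supports $p_i$ for every $i\le j$. This means that
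$$0<p_1<\dots<p_j\qquad\text{and}\qquad p_{m-i}=1-p_i\quad(1\le i\le j).$$
Consequently $p_{m-j}<\dots<p_{m-1}<1$. Since $m-j\le j$, the two chains overlap, and $0<p_1<\dots<p_m=1$. A scale that contains $0$ and these values has at least $m+1$ elements. So $res(P_m)=m$. ∎

### A.7 Topology

*Proof of Proposition 6.* Apply Corollary 1 with all atoms visible. It shows that $AS(P)$ is semialgebraic, and compact if $P$ is normal.

For the converse we use the triangulation theorem (Bochnak et al. 1998, Theorem 9.2.1). It states that if $X\subseteq Y$ are semialgebraic and $Y$ is compact, then there is a homeomorphism from a finite simplicial complex onto $Y$ under which $X$ corresponds to a union of open simplices.

Let $X$ be semialgebraic. After applying $t\mapsto t/(1+|t|)$ to each coordinate, we may take $Y$ to be a cube. Realize the complex inside the standard simplex on its $n$ vertices, and divide each point by its largest coordinate. This shows that $X$ is homeomorphic to
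$$X'=\{x\in[0,1]^n:\max_ix_i=1,\ \operatorname{supp}(x)\in\mathcal S\},$$
where $\operatorname{supp}(x)=\{i:x_i>0\}$ and $\mathcal S$ is a family of nonempty subsets of $\{1,\dots,n\}$.

Guess $x_1,\dots,x_n$ and add $\leftarrow not\ x_1,\dots,not\ x_n$, which enforces $\max_ix_i=1$. For each nonempty $\tau\notin\mathcal S$, with complement $\{j_1,\dots,j_l\}$, add

$$q_\tau;b_\tau\leftarrow\qquad\quad\leftarrow not\ q_\tau\qquad\quad b_\tau\leftarrow not\ x_{j_1},\dots,not\ x_{j_l}\qquad\quad q_\tau\leftarrow not\ x_i\quad(i\in\tau).$$

The constraint forces $q_\tau=1$, and then $(*)$ forces $b_\tau=\min_{j\notin\tau}(1-x_j)$. These values satisfy the added rules. The atom $q_\tau$ is supported iff $b_\tau<1$ or $x_i=0$ for some $i\in\tau$, that is, iff $\operatorname{supp}(x)\ne\tau$.

By Lemma 2, restriction to $x$ is a bijection from the answer sets onto $X'$. Every other atom is a continuous function of $x$, so this bijection is a homeomorphism.

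If $X$ is compact, then $\mathcal S$ is closed under taking nonempty subsets. In that case, replace the rules for each $\tau\notin\mathcal S$ by the single constraint whose body consists of the atoms $x_i$ with $i\in\tau$. The resulting program is normal, and its answer sets are again homeomorphic to $X'$. ∎
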